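\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Hel}{\mathrm{Hel}}

\begin{document}

\title{Telling Selection from Misspecification:\\ Minimax Rates and the Optimal Use of\\ Propensity Scores Close to One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent \textbf{Abstract} We determine how small the effect of an omitted predictor can be and still be distinguished from sample selection. The model is nonparametric, the instrument takes many values, and each propensity score has to be learned from $k$ of the $n$ observations. If the density of the score vanishes like $(1-p)^{\eta}$ and the control function has smoothness $\beta\geq 1$, the minimax rate for an observed binary predictor is
\[
\max\bigl\{n^{-1/2},\ (nk^{1+\eta})^{-\beta/(2\beta+2+2\eta)},\ k^{-\beta}\bigr\}.
\]
It is sharp up to constants in the first two regimes and up to logarithms in the third. It is also the minimax rate for the slope coefficient of the predictor. In the second regime an optimal test has to rely on a vanishing fraction of the sample with scores close to one, although the effect is identified at every value of the score. We obtain the corresponding rate, up to logarithms, for an unobserved predictor. For an unrestricted copula we attain the first rate with a test that has no tuning parameter and is valid in finite samples.

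\section{Introduction}

When an outcome is recorded only for those who participate, its observed distribution moves with the probability of participation, the propensity score (Heckman, 1979). This movement is the usual evidence for sample selection. It underlies the corrections of Das, Newey and Vella (2003) for means and of Arellano and Bonhomme (2017) for quantiles. However, a variable that affects participation and has been wrongly left out of the outcome equation produces such a movement too.

Corradi and Gutknecht (2021), henceforth CG, ask how the two causes can be told apart without parametric assumptions. They propose to use individuals whose estimated score lies at a distance $H\to0$ from one, and they allow the density of the score to vanish there like $H^{\eta}$. They leave open which $H$ is best, how small a misspecification can be detected, and whether there is any need to go to the boundary. Moreover, as we note in Section 2, genuine selection violates the null hypothesis of their test.

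In this paper we answer these questions for instruments with many values. Examples are the identity of an interviewer in a survey with nonresponse (B\"arnighausen et al., 2011) or of a bail judge (Arnold, Dobbie and Hull, 2022). The instrument has $J$ values, each shared by $k$ individuals, and $n=Jk$. The scores are unknown. The control function has $\beta\geq1$ derivatives, where $\beta=1$ means that the joint law of the unobservables is unrestricted. The null hypothesis allows for selection of any strength.

Our first test concerns a binary predictor that is observed and whose exclusion is in doubt. We show that the smallest detectable direct effect is of order
\begin{equation}
\rho_1=\max\Bigl\{n^{-1/2},\ (nk^{1+\eta})^{-\frac{\beta}{2\beta+2+2\eta}},\ k^{-\beta}\Bigr\}.\label{rho1}
\end{equation}
Our second test concerns a predictor that varies with the instrument and is not observed at all. The rate is then
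\begin{equation}
\rho_2=\max\Bigl\{(nk)^{-1/4},\ (nk^{2+\eta})^{-\frac{\beta}{4\beta+2+2\eta}},\ k^{-\beta}\Bigr\}.\label{rho2}
\end{equation}
The lower bounds hold for all tests. They match the upper bounds up to constants in the first two regimes of (\ref{rho1}), and up to a power of $\log n$ elsewhere.

The main finding is the appearance of $\eta$. A direct effect can be identified by comparing instrument values with the same score, wherever that score lies. Accordingly, `identification at infinity' is normally invoked for the intercept of a selection model, while slopes are estimated from the interior of the support. We show that optimal procedures for slopes go to the boundary as well, once first stage noise rules out the rate $n^{-1/2}$. The heuristic reason is that a score at distance $H$ from one is estimated with error $\sqrt{H/k}$. Selection can be controlled for only up to $(H/k)^{\beta/2}$, and about $nH^{1+\eta}$ observations are available. Balancing the two errors gives the middle term of (\ref{rho1}).

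Take for instance an unrestricted copula, $\eta=0$ and $J=k$. Estimating the two latent distributions at $p=1$ and comparing them gives the usual rate $n^{-1/3}$. No procedure that trims scores near one improves on $n^{-1/4}$, apart from logarithms. The optimal rate is $n^{-3/8}$, and it is attained at $H\asymp n^{-1/4}$.

Identification at infinity goes back to Chamberlain (1986) and Heckman (1990). Rates for the intercept are studied by Andrews and Schafgans (1998), Khan and Tamer (2010), Goh (2017), and Arulampalam, Corradi and Gutknecht (2023). For slopes, Ahn and Powell (1993) obtain the rate $n^{-1/2}$ with an accurate first stage, and Song (2026) derives minimax rates in a parametric model with weak selection. Mammen, Rothe and Schienle (2012), Cattaneo, Jansson and Ma (2019), and Wu et al.\ (2026) analyze and correct the effect of first stage noise on particular estimators. The restriction we test is due to Heckman and Vytlacil (2005). Tests of it, and of the related inequalities, have been proposed by Kitagawa (2015), Carr and Kitagawa (2021), Frandsen, Lefgren and Leslie (2023), and Coulibaly et al.\ (2024).\footnote{The preprint \emph{Testing the Judge Leniency Design: When Judges Are Hard to Rank} (arXiv:2612.43978) bounds the power of such tests when the order of two judges is uncertain.} To our knowledge, neither the rates (\ref{rho1}) and (\ref{rho2}) nor the optimality of scores close to one for these problems has appeared before.

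Our proofs borrow several tools. We estimate powers of the score from repeated measurements as in Hausman et al.\ (1991), and remove the bias of an inverted Gram matrix in the spirit of Robins et al.\ (2008). The lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; for binomial mixtures, Tian, Kong and Valiant, 2017) and the random perturbations of Ingster (1993). The new element is a pair of control functions that oscillate faster than the score can be resolved. They conceal a direct effect everywhere except within distance $H$ of one.

Section 2 describes the model. Sections 3 and 4 treat the observed and the unobserved predictor. Section 5 shows that the location of the data used by the tests cannot be changed, and Section 6 concludes. Appendix A defines the estimators and proves the upper bounds. Appendix B proves the lower bounds.

\section{Set-Up}

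Individuals with the same value of the instrument form a cell. There are $J$ cells of size $k$, and $k$ may vary freely with $n=Jk$. Cell $j$ has an unknown score $p_j$ and a value $\pi_j$ of a potentially omitted predictor. We write $t_j=1-p_j$. As in the application of CG, other covariates are discrete; we hold them fixed and suppress them. Fix constants $A>1$, $\eta\geq0$ and $\beta\geq1$, and set $\kappa=1+\eta$ and $r=\lceil\beta\rceil-1$.\medskip

\noindent\textbf{A.1} The pairs $(p_j,\pi_j)$ are i.i.d. Given all of them, the pairs $(y^*_{ij},v_{ij})$ are independent with a law that depends on $\pi_j$ only, and $v_{ij}$ is uniform on $[0,1]$. We observe $s_{ij}=1\{v_{ij}\leq p_j\}$, and we observe $y^*_{ij}$ if $s_{ij}=1$.\medskip

\noindent\textbf{A.2} Given $\pi_j$, the variable $t_j$ has a density on $[0,1/2]$ that lies between $f/A$ and $Af$, where $f(t)=\kappa2^{\kappa}t^{\eta}$.\medskip

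\noindent\textbf{A.3} Let $G(a|\pi,p)=\Pr(y^*_{ij}\leq a,\,v_{ij}\leq p\,|\,\pi_j=\pi)$. For all $a$, $\pi$ and $p,p'\in[1/2,1]$,
\[
|\partial_p^rG(a|\pi,p)-\partial_p^rG(a|\pi,p')|\leq A|p-p'|^{\beta-r}.
\]

\noindent\textbf{A.4} For a fixed $\varepsilon>0$, it holds that $J\rho_1^{1/\beta}\min\{1,k\rho_1^{2/\beta}\}^{\eta}\geq n^{\varepsilon}$.\medskip

\noindent Assumption \textbf{A.1} is the threshold crossing model. Assumption \textbf{A.2} is the thin tail condition A.6 of CG, without smoothness of the density and without the restriction $\eta<1$. The function $G$ is the control function for $s_{ij}1\{y^*_{ij}\leq a\}$. For $p'\leq p$,
\begin{equation}
a\mapsto G(a|\pi,p)-G(a|\pi,p')\ \text{ is nondecreasing with values in }[0,p-p'].\label{lip}
\end{equation}
Hence \textbf{A.3} always holds for $\beta=1$. Assumption \textbf{A.4} is used for the upper bounds only. It ensures that the $J$ scores are dense enough for cells to be compared. Its left side is at least $(J^{3/(2+\eta)}/k)^{1/2}$, because $\rho_1^{1/\beta}\geq J^{-1/(2+2\kappa)}k^{-1/2}$. So it holds, for example, whenever $\eta<1$ and $J\geq k$.

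Throughout, the null hypothesis is that of correct specification:
\[
H_0:\quad G(a|\pi,p)\text{ does not depend on }\pi .
\]
The dependence between $y^*_{ij}$ and $v_{ij}$ is left free. CG instead test whether $G(q_\tau|\pi,1)=\tau$, where $q_\tau$ is the $\tau$-quantile among the selected. The next result explains why we depart from this. Let $F$ be the distribution function of the sum of independent standard normal and standard logistic variables.\medskip

\noindent\textbf{Proposition 1:} (i) Let \textbf{A.1}, \textbf{A.2} and $H_0$ hold, with a continuous outcome and a Gaussian copula with nonzero correlation. Then $G(q_\tau|\pi,1)\neq\tau$ for all $\tau\in(0,1)$.

\noindent (ii) If $\lambda$ is continuously differentiable on $[0,1]$ and $|\lambda'|\leq1/2$, then $pF(a-\lambda(p))$ is the joint distribution function of a pair $(y^*,v)$ with $v$ uniform.\medskip

\noindent By (i), the hypothesis of CG is false in a correctly specified Heckman model. By (ii), a direct effect $\lambda(p)$ without selection generates the same data as selection without a direct effect, even if the scores reach one. Dependence on the score is therefore not evidence of misspecification, and we look for differences between cells at a given score.

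Fix $\alpha\in(0,1/2)$. For the alternatives $H_A^{(i)}(\gamma)$, $i=1,2$, defined below, let $\gamma_i^*$ be the infimum of those $\gamma$ for which some test has size at most $\alpha$ and power at least $1-\alpha$, uniformly under \textbf{A.1}--\textbf{A.3}. The positive constants $c$, $C$, $C'$ and $n_0$ depend only on $(\alpha,\beta,\eta,A,\varepsilon)$, and may change from line to line. We put $\ell_n=(\log n)^{4+\beta(4+3\eta)}$.

\section{First Test}

In this section $\pi_j\in\{0,1\}$ is observed and takes each value with probability $1/2$. It may be a suspect instrument, or a treatment assigned to cells in an experiment with attrition. The alternative is
\[
H_A^{(1)}(\gamma):\quad\text{for some }a,\quad|G(a|1,p)-G(a|0,p)|\geq\gamma\ \text{ for all }p\in[1/2,1].
\]
The point $a$ is unknown, so the effect may occur at any quantile. Suppose the two groups share a copula $\mathcal C$ and have latent distributions $F_0^*$ and $F_1^*$. Then the left side is of the same order as $|F^*_1(a)-F^*_0(a)|$, provided $\partial_u\mathcal C(u,1/2)$ is bounded away from zero between these two ranks.

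The statistic uses only cells for which a pilot estimate of $t_j$ lies in $[H,2H]$, where $H\asymp\min\{1,k\rho_1^{2/\beta}\}$. We cut this range into blocks of width $\delta\asymp\rho_1^{1/\beta}$. In each block and each group we fit a polynomial in the true score, correcting for measurement error by splitting the cells. Let $\widehat\Gamma_\pi(a)$ be the average of the fitted intercepts over the blocks, as defined in Appendix A, and set
\[
Z_{1,n}=\sup_a|\widehat\Gamma_1(a)-\widehat\Gamma_0(a)|.
\]

\noindent\textbf{Theorem 1:} Let \textbf{A.1}--\textbf{A.3} hold and $n\geq n_0$.

\noindent (i) Under \textbf{A.4}, the test that rejects when $Z_{1,n}>C\rho_1$ has size at most $\alpha$ and power at least $1-\alpha$ against $H_A^{(1)}(2C\rho_1)$. Thus $\gamma_1^*\leq2C\rho_1$.

\noindent (ii) If $k\geq n^{1/(2\beta+\kappa)}$, then $\gamma_1^*\geq c\rho_1$. Otherwise $\gamma_1^*\geq c\rho_1/\ell_n$.\medskip

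\noindent There are three regimes. For $k\geq n^{1/\beta}$ the rate is parametric. For $n^{1/(2\beta+\kappa)}\leq k\leq n^{1/\beta}$ it is the middle term of (\ref{rho1}), and
\[
H\asymp(k^{\beta}/n)^{1/(\beta+\kappa)}.
\]
Across this regime the rate moves from $n^{-1/2}$ to $n^{-\beta/(2\beta+\kappa)}$, the usual rate for a $\beta$-smooth function at the point $p=1$. For smaller $k$, even scores next to one cannot be resolved well enough, and the rate is $k^{-\beta}$. When $\beta=1$ the parametric rate is lost as soon as $J\to\infty$.

The lower bound is proved within the location model
\begin{equation}
y^*_{ij}=\zeta\pi_j+e_{ij},\qquad|\zeta|\leq1,\qquad\Pr(|e_{ij}|\leq5)\geq3/4,\label{loc}
\end{equation}
in which the law of $(e_{ij},v_{ij})$ does not depend on $\pi_j$. The last condition fixes the scale. We therefore also obtain the rate for the slope.\medskip

\noindent\textbf{Corollary 1:} Let (\ref{loc}) and \textbf{A.1}--\textbf{A.4} hold and $n\geq n_0$. Some estimator satisfies $\Pr(|\widehat\zeta-\zeta|>C\rho_1)\leq\alpha$ uniformly. If $k\geq n^{1/(2\beta+\kappa)}$, no estimator does so with $c\rho_1$ in place of $C\rho_1$. Otherwise, none does so with $c\rho_1/\ell_n$.\medskip

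The test of Theorem 1 requires knowledge of the constants in the assumptions. For an unrestricted copula this can be avoided. Split each cell into two halves of size $k'=\lfloor k/2\rfloor\geq1$. Let $\widehat t_j$ and $\widetilde t_j$ be the frequencies of non-selection in the first and the second half. Let $\widetilde G_j(a)$ be the average of $s_{ij}1\{y^*_{ij}\leq a\}$ in the second half. A matching $\mathcal M$ is a nonempty set of disjoint pairs of cells $(j,l)$ with $\pi_j=1$ and $\pi_l=0$. Let $\widehat{\mathcal M}$ minimize
\[
\mathcal R(\mathcal M)=(k|\mathcal M|)^{-1/2}+\max_{(j,l)\in\mathcal M}\Bigl\{|\widehat t_j-\widehat t_l|+\sqrt{(\widehat t_j+\widehat t_l)/k}\Bigr\}.
\]
It can be computed by solving one maximum matching problem for each possible value of the second term. The statistic is
\[
Z^*_{1,n}=\sqrt{\frac{k'}{|\widehat{\mathcal M}|}}\biggl(\sup_a\Bigl|\sum_{(j,l)\in\widehat{\mathcal M}}\bigl(\widetilde G_j(a)-\widetilde G_l(a)\bigr)\Bigr|-\sum_{(j,l)\in\widehat{\mathcal M}}|\widetilde t_j-\widetilde t_l|\biggr),
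\]
and it is zero if there is no matching. The subtracted sum allows for the largest difference that selection could produce, much as in the bias-aware intervals of Armstrong and Koles\'ar (2021).\medskip

\noindent\textbf{Theorem 1$^*$:} Consider the test that rejects when $Z^*_{1,n}>6+2\sqrt{\log(1/\alpha)}$.

\noindent (i) Under \textbf{A.1} and $H_0$, it rejects with probability at most $\alpha$ for every $J$ and every $k\geq2$, conditionally on any values of the $(p_j,\pi_j)$.

\noindent (ii) Under \textbf{A.1}--\textbf{A.4} with $\beta=1$ and $n\geq n_0$, it has power at least $1-\alpha$ against $H_A^{(1)}(C\rho_1)$.\medskip

\noindent The test thus adapts to $\eta$ without any loss in the rate. We have not tried to sharpen the constants in its critical value.

\section{Second Test}

Now let $\pi_j$ be real-valued and unobserved, with an unknown law. An interviewer may, for example, influence the answers as well as the decision to respond. Fix a point $a_0$; a finite grid of points can be handled by Bonferroni's inequality. Let $\Delta_p(\pi,\pi')=|G(a_0|\pi,p)-G(a_0|\pi',p)|$. The alternative $H_A^{(2)}(\gamma)$ states that, for some $g\geq\gamma$ and all $p\in[1/2,1]$,
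\[
\Pr\bigl(\Delta_p(\pi_1,\pi_2)\geq g\bigr)\geq\frac1{4A}\qquad\text{and}\qquad\sup_{\pi,\pi'}\Delta_p(\pi,\pi')\leq3Ag .
\]
In words, the direct effects of two cells typically differ by an amount of order $g$.

We fit the polynomials of the previous section with $\rho_2$ in place of $\rho_1$, and without dividing the cells into groups. For each cell in the blocks we compute two conditionally independent residuals $\widehat\mu_j$ and $\widehat\mu_j'$ at $a_0$. The statistic $Z_{2,n}$, defined in (\ref{Z2}) below, is a normalized sum of their products.\medskip

\noindent\textbf{Theorem 2:} Let \textbf{A.1}--\textbf{A.3} hold and $n\geq n_0$.

\noindent (i) Under \textbf{A.4}, the test that rejects when $Z_{2,n}>C\rho_2^2$ has size at most $\alpha$ and power at least $1-\alpha$ against $H_A^{(2)}(C'\rho_2)$. Thus $\gamma_2^*\leq C'\rho_2$.

\noindent (ii) It holds that $\gamma_2^*\geq c\rho_2/\ell_n$. This remains true if the alternative is restricted to models without any selection.\medskip

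\noindent Part (ii) concerns exactly the dichotomy of CG: selection alone against an omitted predictor alone. The first term of (\ref{rho2}) is the usual rate of a chi-squared test with $J$ degrees of freedom. The middle term takes over for $n^{1/(4\beta+\eta)}\leq k\leq n^{1/(2\beta-1)}$, and there $H\asymp(k^{2\beta-1}/n)^{1/(2\beta+\kappa)}$. In the example of the Introduction, $\rho_2=n^{-1/3}$ and $H\asymp n^{-1/6}$.

\section{The Cost of Trimming}

Both tests discard most of the sample. We now show that the part they keep cannot be replaced by any other. Let $t_0\leq1/4$ be a power of two, possibly depending on $n$, with $t_0\geq\max\{1/k,J^{-1/\kappa}\}$. Suppose that some cells are deleted, on the basis of their true scores, before the researcher sees the data.\medskip

\noindent\textbf{Theorem 3:} Let \textbf{A.1}--\textbf{A.3} hold and $n\geq n_0$.

\noindent (i) If only cells with $t_j\geq t_0$ are kept, then $\gamma_1^*$ and $\gamma_2^*$ are both at least $c(t_0/k)^{\beta/2}/\ell_n$.

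\noindent (ii) If only cells with $t_j<t_0$ are kept, then $\gamma_1^*\geq c(nt_0^{\kappa})^{-1/2}$ and $\gamma_2^*\geq c(nkt_0^{\kappa})^{-1/4}$.\medskip

\noindent In the middle regime of problem $i$, put $H_i=k\rho_i^{2/\beta}$. The bound in (i) equals $c\rho_i(t_0/H_i)^{\beta/2}/\ell_n$. The bounds in (ii) equal $c\rho_1(H_1/t_0)^{\kappa/2}$ and $c\rho_2(H_2/t_0)^{\kappa/4}$. So the optimal rate is lost by staying further from one than $H_i$, up to logarithms, and also by using only scores much closer to one. In this sense the trimming sequence is determined by the problem.

\section{Conclusion}

We have obtained the minimax rates for separating selection from an observed or an unobserved omitted predictor when the instrument has many values. The advice of CG to use scores close to one turns out to be right whenever first stage noise limits the rate. The reason is that such scores are measured most precisely, so that selection can be controlled for best among them. The same applies to the slope coefficient of the outcome equation.

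Three questions remain. We have not determined the logarithmic factors in Theorem 2 and in the last regime of Theorem 1. The tests of Theorems 1 and 2 are not adaptive. Finally, our lower bounds do not cover scores that are smooth functions of continuous variables with connected support.

\section*{Appendix A}

\noindent\textbf{Nonparametric Estimators}:\medskip

\noindent Let $\rho=\rho_1$ for the first test and $\rho=\rho_2$ for the second. Put $R=\lceil3/\varepsilon\rceil$, $S=5+2r(R+2)$, $K=256S$ and
\[
\delta=K\rho^{1/\beta},\quad H=\min\{1/4,\,k\delta^2/K\},\quad B=\lfloor H/\delta\rfloor,\quad N=JH^{\eta}\delta,\quad\varsigma=\frac{\sqrt{H/k}}{\delta}.
\]
If $\delta>1/4$, then $\rho$ exceeds a constant. The alternatives are then empty for large $C$ and $C'$, and we set the statistics to zero. So assume $\delta\leq1/4$. Since $\rho\geq k^{-\beta}$, we have $k\delta\geq K$, $\delta\leq H$ and $\varsigma\leq1$. A termwise comparison gives $\rho_2\geq\rho_1$, so \textbf{A.4} implies $N\geq cn^{\varepsilon}$. Also $JH^\kappa/2\leq BN\leq J$. The first two terms of (\ref{rho1}) and (\ref{rho2}) therefore give, in the respective cases,
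\begin{equation}
(kBN)^{-1/2}\leq C\rho_1,\qquad k^{-1}(BN)^{-1/2}\leq C\rho_2^2.\label{bal}
\end{equation}

Split each cell into $S$ parts of size $m=\lfloor k/S\rfloor\geq k/(2S)$, and note that $m\delta^2\geq128H$. Every estimate below is computed from parts not used before.

The pilot estimate of $t_j$ is the frequency of non-selection in the first part. For $b=0,\dots,B-1$ let $\xi_b=H+b\delta$. Cell $j$ belongs to block $b$, written $j\in b$, if its pilot estimate lies in $[\xi_b,\xi_b+\delta)$. For the first test, blocks are formed separately in the two groups. Relative to block $b$, let
\[
u_j=(t_j-\xi_b)/\delta,\qquad\psi_j=(1,u_j,\dots,u_j^r)^\top,\qquad G_j(a)=G(a|\pi_j,p_j).
\]
Replacing $t_j$ by its frequencies in $r$ parts gives $\widehat u_{j1},\dots,\widehat u_{jr}$. The vector $(1,\widehat u_{j1},\widehat u_{j1}\widehat u_{j2},\dots,\widehat u_{j1}\cdots\widehat u_{jr})^\top$ is unbiased for $\psi_j$. Let $\phi_j,\widehat\psi_{j0},\dots,\widehat\psi_{jR}$ be copies of this estimate. Let $\widehat G_j(a)$ be the average of $s_{ij}1\{y_{ij}^*\leq a\}$ in a further part. Define
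\[
\widehat M_{bi}=\frac1N\sum_{j\in b}\phi_j\widehat\psi_{ji}^\top,\qquad U_i=I-\widehat M_{b0}^{-1}\widehat M_{bi},
\]
\[
W_b=(I+U_1+U_1U_2+\dots+U_1\cdots U_R)\widehat M_{b0}^{-1},\qquad\widehat\theta_b(a)=W_b\frac1N\sum_{j\in b}\phi_j\widehat G_j(a),
\]
with $W_b=0$ if $\widehat M_{b0}$ is singular. Then $\widehat\Gamma_\pi(a)$ is the average of the first entries of $\widehat\theta_b(a)$ over the $B$ blocks of group $\pi$.

For the second test, take further copies $\check G_j$ and $\check\psi_j$ and let $\widehat\mu_j=\check G_j(a_0)-\check\psi_j^\top\widehat\theta_b(a_0)$. Keeping the blocks, $\phi_j$ and $\widehat M_{b0}$, repeat the remaining steps on unused parts to obtain $\widehat\mu_j'$. Set
\begin{equation}
Z_{2,n}=\frac1{BN}\sum_b\sum_{j\in b}\widehat\mu_j\widehat\mu'_j.\label{Z2}
\end{equation}

\noindent\textbf{Auxiliary Lemmas}:\medskip

\noindent\textbf{Lemma 1}: Let $X_1,X_2,\dots$ be finitely many independent right-continuous random functions that vanish at $-\infty$ and have total variations $V_i$. Then
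\[
\E\sup_a\Bigl|\sum_i\bigl(X_i(a)-\E X_i(a)\bigr)\Bigr|\leq4\Bigl(\sum_i\E V_i^2\Bigr)^{1/2}.
\]

\noindent\emph{Proof.} By symmetrization the left side is at most $2\E\sup_a|\sum_i\epsilon_iX_i(a)|$, with independent random signs $\epsilon_i$. Each $X_i$ is an average of functions $\pm V_i1\{T_i\leq a\}$. By Jensen's inequality it suffices to bound the supremum for such functions. Once the $T_i$ are sorted, it is at most the largest absolute partial sum of the $\pm\epsilon_iV_i$. By Doob's inequality this has mean at most $2(\sum_iV_i^2)^{1/2}$. \qed\medskip

\noindent Let $\E_0$ denote expectation given all $(p_j,\pi_j)$, the pilot estimates, and all $\phi_j$ and $\widehat\psi_{j0}$. Let $M_b=N^{-1}\sum_{j\in b}\phi_j\psi_j^\top$ and $w_j=1+|u_j|+\|\phi_j\|$.\medskip

\noindent\textbf{Lemma 2}: With probability at least $1-C/n$, every block contains at least $cN$ cells and satisfies
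\[
\sum_{j\in b}w_j^{4\beta}\leq CN,\qquad\|M_b^{-1}\|+\|\widehat M_{b0}^{-1}\|\leq C,\qquad\|\widehat M_{b0}-M_b\|\leq\varsigma N^{-1/3}.
\]

\noindent\emph{Proof.} Fix $b$ and note that $t_j\leq H(2+|u_j|)$. If $|u_j|\geq2$, then $j\in b$ requires a pilot error of at least $\delta|u_j|/2$. By Bernstein's inequality this has conditional probability at most $2\exp(-m\delta^2|u_j|/(20H))\leq2e^{-|u_j|}$. With \textbf{A.2} we get, for every $s\geq2$,
\[
\E\bigl[1\{j\in b\}(1+|u_j|)^s\bigr]\leq C_sH^\eta\delta=C_sN/J .
\]
Given $t_j$, a frequency has error at most $C_s(\sqrt{t_j/m}+1/m)\leq C_s\varsigma\delta(1+|u_j|)$ in $L^s$. Hence every copy $\widehat\psi_j$ satisfies
\begin{equation}
\E\bigl[\|\widehat\psi_j-\psi_j\|^s\,\big|\,t_j\bigr]^{1/s}\leq C_s\varsigma(1+|u_j|)^r.\label{mom}
\end{equation}
It follows that $\sum_{j\in b}w_j^{4\beta}$, $NM_b$ and $N(\widehat M_{b0}-M_b)/\varsigma$ are sums of $J$ i.i.d.\ terms with $s$-th absolute moments at most $C_sN/J$. By Rosenthal's and Markov's inequalities, each sum is within $N^{2/3}$ of its mean except with probability $C_sN^{-s/6}$. This is at most $C/n^2$ for a large fixed $s$, and there are at most $2n$ blocks.

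The first mean is at most $CN$ and the third is zero. If $u_j\in[1/4,3/4]$, the pilot estimate has variance at most $2H/m\leq\delta^2/64$, so it falls in the block with probability at least $3/4$. Hence $\E M_b=(J/N)\E[1\{j\in b\}\psi_j\psi_j^\top]$ dominates $c$ times the Gram matrix of $1,u,\dots,u^r$ on $[1/4,3/4]$. This bounds both inverses for $n\geq n_0$. Finally, the number of cells in the block is the first entry of $NM_b$. \qed\medskip

\noindent\textbf{Lemma 3}: On the event of Lemma 2, the first column of $D_b=W_bM_b-I$ is zero, $\|\E_0D_b\|\leq C/n$, and $\E_0\|D_b\|^2\leq C\varsigma^2/N$. Consequently $\E_0\|W_b\|^2\leq C$ and $\E_0\|W_b-\E_0W_b\|^2\leq C/N$.\medskip

\noindent\emph{Proof.} Under $\E_0$, the matrices $U_1,\dots,U_R$ are independent with mean $\bar U=I-\widehat M_{b0}^{-1}M_b$. Lemma 2 and (\ref{mom}) give $\|\bar U\|\leq C\varsigma N^{-1/3}$ and $\E_0\|U_i-\bar U\|^2\leq C\varsigma^2/N$. In particular $\E_0\|U_i\|^2\leq CN^{-2/3}$. Multiplying out $W_bM_b=(I+U_1+\dots+U_1\cdots U_R)(I-\bar U)$ yields
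\[
D_b=\sum_{i=1}^RU_1\cdots U_{i-1}(U_i-\bar U)-U_1\cdots U_R\bar U .
\]
The bound on the second moment follows from independence. Also $\E_0D_b=-\bar U^{R+1}$, which has norm at most $C/n$ by the choice of $R$. The matrices $\widehat M_{bi}$ and $M_b$ share their first column, so that of $U_i$, $\bar U$ and $D_b$ vanishes. For the last two claims, use $W_b=(I+D_b)M_b^{-1}$. \qed\medskip

\noindent\textbf{Lemma 4}: For each block and each $\pi$ there is $\theta_b(a)\in\mathbb R^{r+1}$ with the following properties. Its first entry is $G(a|\pi,1-\xi_b)$. Its other entries vanish at $-\infty$ and have total variation at most $C\delta$. For all $a$ and $j$,
\[
|G(a|\pi,p_j)-\psi_j^\top\theta_b(a)|\leq C\delta^\beta w_j^\beta .
\]

\noindent\emph{Proof.} Take the coefficients of the polynomial that interpolates $u\mapsto G(a|\pi,1-\xi_b-\delta u)$ at $u=i/(r+1)$, $i=0,\dots,r$. All but the first are fixed linear combinations of increments between nodes, so (\ref{lip}) bounds their variation. Interpolation reproduces the Taylor polynomial at $u=0$, whose remainder is at most $C|\delta u|^\beta$ by \textbf{A.3}. The interpolant of the remainder is at most $C\delta^\beta(1+|u|)^r$. \qed\medskip

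\noindent With $\varrho_j=G_j-\psi_j^\top\theta_b$, we obtain the decomposition
\begin{equation}
\widehat\theta_b-\theta_b=D_b\theta_b+W_b\frac1N\sum_{j\in b}\phi_j\varrho_j+W_b\frac1N\sum_{j\in b}\phi_j(\widehat G_j-G_j).\label{dec}
\end{equation}

\noindent\textbf{Proof of Proposition 1}:

\noindent(i) Let $\mathcal C$ be the copula and $u=G(q_\tau|\pi,1)$. Then $\tau=\E\,\mathcal C(u,p_j)/\E p_j$, so $0<u<1$. On $(0,1)^2$ the difference $\mathcal C(u,p)-up$ is nonzero and has the sign of the correlation. Hence $\tau\neq u$.

\noindent(ii) The logistic law satisfies $|F''|\leq F'$, and convolution preserves this inequality. So the mixed derivative $F'-p\lambda'F''$, evaluated at $a-\lambda(p)$, is positive. The function vanishes at $p=0$ and as $a\to-\infty$, and tends to $p$ as $a\to\infty$. \qed\medskip

\noindent\textbf{Proof of Theorem 1(i)}:

\noindent Work on the event of Lemma 2 and let $\Gamma_\pi(a)=B^{-1}\sum_bG(a|\pi,1-\xi_b)$. Averaging the first entries of the three terms in (\ref{dec}) over the blocks gives $\widehat\Gamma_\pi-\Gamma_\pi=I_n+II_n+III_n$.

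The functions $D_b\theta_b$ are conditionally independent across blocks. They do not involve the first entry of $\theta_b$, so their variation is at most $C\delta\|D_b\|$. By Lemmas 1 and 3, and since $\varsigma\delta\leq k^{-1/2}$,
\[
\E_0\sup_a|I_n|\leq C/n+C\varsigma\delta(BN)^{-1/2}\leq C/n+C(kBN)^{-1/2}.
\]
Lemmas 2--4 give $\E_0\sup_a|II_n|\leq C\delta^\beta$. Given also the $W_b$, the term $III_n$ is a centered sum over individuals, and an individual in cell $j\in b$ contributes variation at most $\|W_b\|w_j/(BNm)$. Lemmas 1--3 give $\E_0\sup_a|III_n|\leq C(kBN)^{-1/2}$. By (\ref{bal}),
\begin{equation}
\E_0\sup_a|\widehat\Gamma_\pi(a)-\Gamma_\pi(a)|\leq C\rho_1.\label{unif}
\end{equation}
Under $H_0$ we have $\Gamma_1=\Gamma_0$. Under $H_A^{(1)}(\gamma)$ the difference $G(a|1,p)-G(a|0,p)$ has constant sign in $p$ by continuity, so $\sup_a|\Gamma_1-\Gamma_0|\geq\gamma$. Markov's inequality completes the proof. \qed\medskip

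\noindent\textbf{Proof of Corollary 1, upper bound}:

\noindent The claim is trivial if $\delta>1/4$. Otherwise let $\widehat\zeta$ minimize $\sup_a|\widehat\Gamma_1(a)-\widehat\Gamma_0(a-z)|$ over $|z|\leq1$. As $\Gamma_1(a)=\Gamma_0(a-\zeta)$,
\[
\sup_a|\Gamma_0(a-\widehat\zeta)-\Gamma_0(a-\zeta)|\leq4\max_\pi\sup_a|\widehat\Gamma_\pi(a)-\Gamma_\pi(a)|.
\]
The measure $\Gamma_0$ gives $[-5,5]$ mass at least $\Pr(|e_{ij}|\leq5,v_{ij}\leq1/2)\geq1/4$. For $0<s\leq2$, this interval is covered by at most $12/s$ half-open intervals of length $s$. So the left side is at least $|\widehat\zeta-\zeta|/48$, and (\ref{unif}) applies. \qed\medskip

\noindent\textbf{Proof of Theorem 1$^*$}:

\noindent Let $M=|\widehat{\mathcal M}|$. With sums over $\widehat{\mathcal M}$, let
\[
V=\sup_a\Bigl|\sum(\widetilde G_j-G_j-\widetilde G_l+G_l)(a)\Bigr|,\qquad T=\sum|\widetilde t_j-\widetilde t_l|,\qquad T_0=\sum|t_j-t_l|.
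\]

\noindent(i) Condition on the $(p_j,\pi_j)$ and the first halves. Lemma 1 gives $\E V\leq4\sqrt{2M/k'}<6\sqrt{M/k'}$, and Jensen's inequality gives $T_0\leq\E T$. Under $H_0$, (\ref{lip}) implies $\sqrt{M/k'}\,Z^*_{1,n}\leq V-T+\E T$. Each of the $2Mk'$ individuals involved changes $V-T$ by at most $2/k'$. By McDiarmid's inequality, $V-T$ exceeds its mean by more than $2\sqrt{\log(1/\alpha)M/k'}$ with probability at most $\alpha$.

\noindent(ii) We may assume that $\rho_1$ is below a small constant, so that $k$ is large. The lower bound on the number of cells per block in Lemma 2 also holds with the first half as pilot sample. Pairing cells within blocks and using (\ref{bal}), we get $\mathcal R(\widehat{\mathcal M})\leq C\rho_1$ with probability at least $1-C/n$. On this event $\sqrt{M/k'}\leq CM\rho_1$. Moreover, every matched cell has
\[
\widehat t_j\leq Ck\rho_1^2=C\max\{J^{-1/(1+\kappa)},1/k\}\leq1/4 .
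\]

Now condition only on the $\pi_j$ and the $\widehat t_j$, which determine $\widehat{\mathcal M}$. By \textbf{A.2}, the conditional density of $t_j$ is at most $A^2$ times that of a Beta$(k'\widehat t_j+\kappa,\,k'-k'\widehat t_j+1)$ law conditioned on $[0,1/2]$. This Beta law has mean within $C/k$ of $\widehat t_j$, and its variance is at most its mean divided by $k'$. For a matched cell the mean is at most $3/8$, so $[0,1/2]$ has probability at least $1/4$. Hence
\[
\E\bigl[|t_j-\widehat t_j|+\sqrt{t_j/k}\bigr]\leq C\Bigl(\sqrt{\widehat t_j/k}+1/k\Bigr)\leq C\rho_1,
\]
and therefore $\E(T_0+T+V)\leq CM\rho_1$. Under $H_A^{(1)}(\gamma)$, (\ref{lip}) gives $\sqrt{M/k'}\,Z_{1,n}^*\geq M\gamma-T_0-T-V$. The claim follows from Markov's inequality. \qed\medskip

\noindent\textbf{Proof of Theorem 2(i)}:

\noindent Work on the event of Lemma 2, evaluate all functions at $a_0$, and put $g=0$ under $H_0$. Take $\theta_b$ from Lemma 4 for an arbitrary fixed value of $\pi$. Then $|\varrho_j|\leq C\upsilon w_j^\beta$, where $\upsilon=\delta^\beta+g\geq1/n$. Let $\sigma^2=\upsilon^2+1/k$ and $\bar\theta_b=\E_0\widehat\theta_b$. By (\ref{dec}) and Lemmas 2--4,
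\[
\|\bar\theta_b-\theta_b\|\leq C\upsilon,\qquad\E_0\|\widehat\theta_b-\bar\theta_b\|^2\leq C\sigma^2/N .
\]
Thus $\mu_j=\E_0\widehat\mu_j=G_j-\psi_j^\top\bar\theta_b$ satisfies $|\mu_j|\leq C\upsilon w_j^\beta$. Write
\[
\widehat\mu_j-\mu_j=\bigl\{\check G_j-G_j-(\check\psi_j-\psi_j)^\top\widehat\theta_b\bigr\}-\psi_j^\top(\widehat\theta_b-\bar\theta_b).
\]
Given $\widehat\theta_b$, the terms in braces are centered and independent across cells. They do not involve the first entry of $\widehat\theta_b$, and its other entries have second moments at most $C(\delta^2+\sigma^2)$. By (\ref{mom}) and $\varsigma^2\delta^2\leq1/k$, their variances are at most $C\sigma^2w_j^{2r}$. So the covariance matrix $\Sigma$ of the residuals in a block satisfies
\[
|\Sigma_{jl}|\leq C\sigma^2\bigl(1\{j=l\}+1/N\bigr)w_j^rw_l^r .
\]
The conditional variance of $\sum_{j\in b}\widehat\mu_j\widehat\mu_j'$ is therefore $2\mu^\top\Sigma\mu+\sum_{j,l}\Sigma_{jl}^2\leq C\sigma^4N$. Blocks are conditionally independent. By (\ref{bal}), the conditional standard deviation of $Z_{2,n}$ is at most
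\begin{equation}
C\sigma^2(BN)^{-1/2}\leq C\rho_2^2+Cg^2n^{-\varepsilon/2}.\label{sd}
\end{equation}
Its conditional mean is $(BN)^{-1}\sum_b\sum_{j\in b}\mu_j^2$, which is at most $C\rho_2^2$ under $H_0$.

It remains to bound this mean from below under the alternative. Condition only on the scores and the pilot estimates. The $\pi_j$ are then independent. By \textbf{A.2}, the law of each is at least $A^{-2}$ times its marginal law. The first condition of $H_A^{(2)}$ and the triangle inequality show that, for every number $z$,
\[
\Pr(|G_j-z|\geq g/2)\geq1/(8A^3).
\]
Form disjoint sets of $r+2$ cells within the blocks; there are at least $cBN$ of them. For each set choose a unit vector $(z_j)$ with $\sum z_j\psi_j=0$. Then $\sum\mu_j^2\geq(\sum z_jG_j)^2$ over the set, whatever the value of $\bar\theta_b$. Fix the $\pi_j$ of all its cells except one with the largest $|z_j|$. We see that $(\sum z_jG_j)^2\geq g^2/(4r+8)$ with probability at least $1/(8A^3)$, independently across sets. By Hoeffding's inequality, $\E_0Z_{2,n}\geq cg^2$ except with probability $e^{-cBN}$. Chebyshev's inequality and (\ref{sd}) give both claims. \qed

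\section*{Appendix B}

\noindent\textbf{Construction}:\medskip

\noindent Write $\Hel^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. This is at most $\|Q-Q'\|_1$ and at most $\int(dQ-dQ')^2/(dQ+dQ')$, and it is subadditive over independent cells. The two error probabilities of any test sum to at least $1-\Hel$. It thus suffices to find a null model and an alternative with $\Hel<1-2\alpha$.

Fix an infinitely differentiable odd function $\chi$ of period one, with $|\chi|\leq1$, which vanishes near the integers and equals one on $[0.05,0.45]$. Let $L\geq2$ be an integer, and from now on let $\delta\leq1/8$ be a power of two. Divide $[0,1/2)$ into half-open windows $I$ of length $\delta$, with upper endpoints $\bar t_I$. Set
\[
P=\lceil C_0L^{1+3\kappa}\rceil,\qquad d=L^{-4}/C_0,\qquad\gamma=c_1(\delta/P)^\beta,\qquad\lambda(p)=\gamma\chi\bigl(P(1-p)/\delta\bigr),
\]
where $C_0$ is a large and $c_1$ a small constant. The constants $C$ below do not depend on $c_1$. We call the fractional part of $Pt/\delta$ the phase of $t$.

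For small $c_1$ we have $|\lambda'|\leq1/2$. By Proposition 1(ii), $pF(a\pm\lambda(p))$ then defines a selection model. It also satisfies \textbf{A.3}. This is automatic for $\beta=1$. For $\beta>1$, the difference from the linear function $pF(a)$ has $i$-th derivative at most $C\gamma(P/\delta)^i$ for $i\leq r+1$. So the increments in \textbf{A.3} are at most
\[
C\gamma(P/\delta)^r\min\{1,P|p-p'|/\delta\}\leq Cc_1|p-p'|^{\beta-r}.
\]
The same holds if $\lambda$ is set to zero on some windows, because it vanishes near their endpoints.\medskip

\noindent\textbf{Auxiliary Lemmas}:\medskip

\noindent\textbf{Lemma 5}: If $C_0$ is large enough, there are densities $h_0\equiv1$ and $h_1$ on $[0,1)$, and laws of $t$ for $\pi=0,1$ with densities between $f/A$ and $Af$, such that:

\noindent (i) the window and the phase are independent, $I$ has probability $\int_If$, and the phase has density $h_\pi$;

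\noindent (ii) given the window and the phase, the moments of $t$ of order less than $L$ do not depend on the phase;

\noindent (iii) $\int_0^1(\chi-d\pi)^ih_\pi=0$ for all odd $i<L$.\medskip

\noindent\emph{Proof.} All polynomials here have degree less than $L$. By the Markov brothers' inequality, a polynomial $q$ on $[0,1]$ has $\|q'\|_\infty\leq2L^2\|q\|_\infty$. So $|q|\geq\|q\|_\infty/2$ on an interval of length $1/(4L^2)$. If a measure gives every interval of length $s$ mass at least $cs^\nu$, its $L^2$ norm therefore satisfies
\begin{equation}
\|q\|_\infty\leq CL^{\nu}\|q\|_2.\label{nik}
\end{equation}

Let $X=\chi(\Theta)$ with $\Theta$ uniform. As $\chi$ is Lipschitz with range $[-1,1]$, (\ref{nik}) holds on $[-1,1]$ for the law of $X$, with $\nu=1$. Taylor's formula and the Markov brothers' inequality give
\[
|\E q(X+d)-\E q(X)|\leq2dL^2\|q\|_\infty\leq CdL^3\|q\|_2 .
\]
Hence some polynomial $q^\circ$ with $\|q^\circ\|_\infty\leq CdL^4=C/C_0$ satisfies $\E[(1+q^\circ(X))q(X)]=\E q(X+d)$ for all $q$. Put $h_1=1+q^\circ(\chi)$. Taking $q(x)=(x-d)^i$ shows that $h_1$ is a density and, as $X$ is symmetric, that (iii) holds.

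Next rescale a window to $[0,1]$, and let $f_I$ be the normalized restriction of $f$. It is nondecreasing and $u^\eta\leq f_I(u)\leq\kappa$, so (\ref{nik}) holds for $f_I$ with $\nu=\kappa$. For a phase $\vartheta$, let $m_\vartheta$ put mass $f_I(u_i)/P$ at each of the points $u_i=(i+\vartheta)/P$, $i=0,\dots,P-1$. The error of a Riemann sum is at most the total variation of the integrand divided by $P$. Hence
\[
\Bigl|\int q\tilde q\,dm_\vartheta-\int q\tilde qf_I\Bigr|\leq\frac{CL}P\|q\|_\infty\|\tilde q\|_\infty\leq\frac{CL^{1+2\kappa}}P\|q\|_2\|\tilde q\|_2 .
\]
The factor on the right is at most $1/2$ for large $C_0$. The linear system
\[
\int(1+q_\vartheta)q\,dm_\vartheta=\int qf_I\quad\text{for all }q
\]
thus has a unique polynomial solution $q_\vartheta$, and $\|q_\vartheta\|_2\leq CL^{1+2\kappa}/P$. By (\ref{nik}), $\|q_\vartheta\|_\infty\leq C/C_0$.

Draw the window and the phase as in (i), and then the position in the window from the probability measure $(1+q_\vartheta)dm_\vartheta$. This gives (ii). The density of $t$ is $f$ times $h_\pi(1+q_\vartheta)$, and this factor lies in $[1/A,A]$ for large $C_0$. \qed\medskip

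\noindent\textbf{Lemma 6}: Let $Q_\vartheta$ be the law of the $k$ selection indicators of a cell given the window $I$ and the phase $\vartheta$. Then
\[
\omega_I:=\sup_{\vartheta,\vartheta'}\|Q_\vartheta-Q_{\vartheta'}\|_1\leq3\min\{1,2k\delta^2/\bar t_I\}^{L/2}.
\]

\noindent\emph{Proof.} We may assume $x=2k\delta^2/\bar t_I\leq1$. The likelihood ratio of $t$ against $\bar t_I$ is $\prod_{i\leq k}(1+z(t)\epsilon_i)$. Here the $\epsilon_i$ are the indicators of non-selection, standardized under $\bar t_I$, and $z(t)=(t-\bar t_I)/\sqrt{\bar t_I(1-\bar t_I)}$, so that $kz(t)^2\leq x$. Products of distinct $\epsilon_i$ are orthonormal. By Lemma 5(ii), those with fewer than $L$ factors cancel in $Q_\vartheta-Q_{\vartheta'}$. By the Cauchy--Schwarz inequality, $\omega_I^2\leq4\sum_{i\geq L}\binom ki(x/k)^i\leq9x^L$. \qed\medskip

\noindent\textbf{Lemma 7}: Let $X$ and $X'$ take values in $[-1,1]$. Suppose that $X'$ is symmetric or has the law of $-X$. If $Z$ is an independent standard normal variable, then
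\[
\Hel^2(X+Z,X'+Z)\leq2\sum_{i\geq1}(\E X^i-\E X'^i)^2/i! .
\]

\noindent\emph{Proof.} By symmetry, the sum of the two densities is at least $e^{-1/2}\varphi$, where $\varphi$ is the standard normal density. Their difference is $\varphi\sum_i(\E X^i-\E X'^i)\mathrm{He}_i/i!$. The Hermite polynomials $\mathrm{He}_i$ are orthogonal under $\varphi$ with squared norms $i!$. \qed\medskip

\noindent In all models below, the selected outcomes in a cell have the law $F(\cdot-\mu)$ for a location $\mu$ that depends on $(p_j,\pi_j)$. By the definition of $F$ and the sufficiency of a normal mean, the data of the cell can be simulated from its selection indicators and one conditionally independent variable $Y\sim N(\sqrt k\mu,1)$. It is therefore enough to bound the distance when the indicators, $Y$ and the window are observed, together with $\pi_j$ in the first problem.\medskip

\noindent\textbf{Proof of Theorem 1(ii) and of the lower bound in Corollary 1}:

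\noindent Use the scores of Lemma 5 under both hypotheses, and compare
\[
G(a|\pi,p)=pF\bigl(a-\lambda(p)\bigr)\qquad\text{with}\qquad G(a|\pi,p)=pF\bigl(a+\lambda(p)-2d\gamma\pi\bigr).
\]
The first model satisfies $H_0$. The second satisfies $H_A^{(1)}(cd\gamma)$ with $a=0$. They are of the form (\ref{loc}) with $\zeta=0$ and $\zeta=2d\gamma$, since $\lambda(1)=0$ and $F$ has mean zero and variance less than $25/4$.

Let $e=\chi(\vartheta)-d\pi$, so that $|e|\leq2$. After subtracting the known quantity $d\gamma\pi$, the location is $\gamma e$ in the first model and $-\gamma e$ in the second. The triple consisting of $\pi$, the window and the vector $\mathbf s$ of indicators has the same law in both. Fix $\pi$ and $I$. For odd $i<L$, Lemma 5(iii) gives
\[
\E\bigl|\E[e^i|\mathbf s]\bigr|=\Bigl\|\int e^i\,(Q_\vartheta-Q_0)\,h_\pi(\vartheta)\,d\vartheta\Bigr\|_1\leq2^i\omega_I ,
\]
and hence $\E(\E[e^i|\mathbf s]^2)\leq4^i\omega_I$. Apply Lemma 7 given $(\pi,I,\mathbf s)$, with $X=\sqrt k\gamma e$ and $X'=-X$. Even moments cancel. Provided $4k\gamma^2\leq1$, we obtain for the whole sample
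\begin{equation}
\Hel^2\leq Cn\gamma^2\,\E\omega_I+CJ(4k\gamma^2)^L.\label{hel}
\end{equation}
Take $\delta\in(\rho_1^{1/\beta}/16,\rho_1^{1/\beta}/8]$, so that $\gamma\leq c_1\rho_1$.

Suppose $k\geq n^{1/(2\beta+\kappa)}$. Then $\rho_1$ equals one of the first two terms of (\ref{rho1}), and in either case
\[
n\rho_1^2\min\{1,k\rho_1^{2/\beta}\}^\kappa\leq1,\qquad k\rho_1^2\leq J^{-\beta/(\beta+\kappa)}.
\]
Fix an integer $L>2\kappa$; then $L\geq(\beta+\kappa)/\beta$ as well. By Lemma 6,
\[
\E\omega_I\leq3\int_0^{1/2}\min\{1,2k\delta^2/t\}^{L/2}f(t)\,dt\leq C\min\{1,k\delta^2\}^\kappa .
\]
Both terms of (\ref{hel}) are thus at most $Cc_1^2$. Since $P$ and $d$ are constants, $d\gamma\geq c\rho_1$.

Otherwise $\rho_1=k^{-\beta}$, so $k\delta\leq1/8$ and $k\gamma^2\leq c_1^2$. Take $L=\lceil2\log_2n\rceil$. As $\bar t_I\geq\delta$, Lemma 6 gives $\omega_I\leq3/n^2$ for all windows. The right side of (\ref{hel}) tends to zero, and $d\gamma\geq c\rho_1/\ell_n$.

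For the corollary, an estimator with error below $d\gamma$ would distinguish the two models. \qed\medskip

\noindent\textbf{Proof of Theorem 2(ii)}:

\noindent By translation we may assume $a_0=0$. Take $L=\lceil2\log_2n\rceil$ and $\delta\in(\rho_2^{1/\beta}/16,\rho_2^{1/\beta}/8]$. Each term of (\ref{rho2}) is at most $k^{-1/2}$, so $k\gamma^2\leq1$. Under both hypotheses, draw the scores from the law of Lemma 5 with uniform phase. Let $\pi_j=\chi(\Theta_j)$, where $\Theta_j$ is uniform and independent of the score. Call a window exposed if $\bar t_I<8k\delta^2$.

The null model is $pF(a-\lambda(p))$, with $\lambda$ set to zero on the exposed windows. The alternative is $pF(a-\gamma\pi)$, which has no selection. Put $g=(F(\gamma)-F(-\gamma))/2$, which is at least $c\gamma$. Then $\Delta_p\leq2g$ always. Also $\Delta_p\geq g$ when $\{\pi_1,\pi_2\}=\{-1,1\}$, an event of probability at least $0.32$. So $H_A^{(2)}(c\gamma)$ holds, and $\gamma\geq c\rho_2/\ell_n$.

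Let $\Phi_\vartheta$ be the law $N(\sqrt k\gamma\chi(\vartheta),1)$. In a window that is not exposed, the two laws of $(\mathbf s,Y)$ are
\[
\int Q_\vartheta\otimes\Phi_\vartheta\,d\vartheta\qquad\text{and}\qquad\iint Q_{\vartheta'}\otimes\Phi_\vartheta\,d\vartheta'\,d\vartheta .
\]
Their $L^1$ distance is at most $\omega_I\leq3/n^2$. In an exposed window $Y$ is independent of $\mathbf s$ under both models, and Lemma 7 bounds $\Hel^2$ by $2(k\gamma^2)^2$. For the whole sample,
\[
\Hel^2\leq3/n+2nk\gamma^4\Pr(I\text{ is exposed}).
\]
If $\rho_2=k^{-\beta}$, no window is exposed. Otherwise the probability is at most $\min\{1,k\rho_2^{2/\beta}\}^\kappa\leq(nk\rho_2^4)^{-1}$. In all cases $\Hel^2\leq3/n+2c_1^4$. \qed\medskip

\noindent\textbf{Proof of Theorem 3}:

\noindent(i) Use the two preceding constructions with $L=\lceil2\log_2n\rceil$ and $\delta\in(\frac18\sqrt{t_0/k},\frac14\sqrt{t_0/k}]$. Then $k\gamma^2\leq c_1^2$, and $t_0$ is a multiple of $\delta$. Deletion is therefore determined by the window, whose law is the same under both hypotheses. No retained window is exposed, and each has $\omega_I\leq3/n^2$. Restricting the two bounds on $\Hel^2$ to these windows shows that they tend to zero. Finally, $\gamma\geq d\gamma\geq c(t_0/k)^{\beta/2}/\ell_n$.

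\noindent(ii) Let $t_j$ have density $f$, independently of $\pi_j$, and let $\gamma$ be free. Compare $pF(a)$ with $pF(a-\gamma\pi)$. A cell is kept with probability $(2t_0)^\kappa$. For an observed binary $\pi_j$ this gives $\Hel^2\leq n(2t_0)^\kappa\gamma^2$. For the unobserved $\pi_j=\chi(\Theta_j)$, Lemma 7 gives $\Hel^2\leq2nk(2t_0)^\kappa\gamma^4$ if $k\gamma^2\leq1$. Take $\gamma$ to be a small multiple of the stated rate. The condition $k\gamma^2\leq1$ then follows from $Jt_0^\kappa\geq1$. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ahn, H. and J. L. Powell (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. \emph{Journal of Econometrics} 58.
\item Andrews, D. W. K. and M. M. A. Schafgans (1998). Semiparametric estimation of the intercept of a sample selection model. \emph{Review of Economic Studies} 65.
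\item Arellano, M. and S. Bonhomme (2017). Quantile selection models with an application to understanding changes in wage inequality. \emph{Econometrica} 85.
\item Armstrong, T. B. and M. Koles\'ar (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89.
\item Arnold, D., W. Dobbie and P. Hull (2022). Measuring racial discrimination in bail decisions. \emph{American Economic Review} 112.
\item Arulampalam, W., V. Corradi and D. Gutknecht (2023). Intercept estimation in nonlinear selection models. \emph{Econometric Theory}, doi:10.1017/S0266466623000105.
\item B\"arnighausen, T., J. Bor, S. Wandira-Kazibwe and D. Canning (2011). Correcting HIV prevalence estimates for survey nonparticipation using Heckman-type selection models. \emph{Epidemiology} 22.
\item Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.
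\item Carr, T. and T. Kitagawa (2021). Testing instrument validity with covariates. arXiv:2112.08092.
\item Cattaneo, M. D., M. Jansson and X. Ma (2019). Two-step estimation and inference with possibly many included covariates. \emph{Review of Economic Studies} 86.
\item Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics} 32.
\item Corradi, V. and D. Gutknecht (2021). Testing for quantile sample selection. arXiv:1907.07412, version of January 2021.
\item Coulibaly, M., Y.-C. Hsu, I. Mourifi\'e and Y. Wan (2024). A sharp test for the judge leniency design. arXiv:2405.06156.
\item Das, M., W. K. Newey and F. Vella (2003). Nonparametric estimation of sample selection models. \emph{Review of Economic Studies} 70.
\item Frandsen, B., L. Lefgren and E. Leslie (2023). Judging judge fixed effects. \emph{American Economic Review} 113.
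\item Goh, C. (2017). Rate-optimal estimation of the intercept in a semiparametric sample-selection model. arXiv:1710.01423.
\item Hausman, J. A., W. K. Newey, H. Ichimura and J. L. Powell (1991). Identification and estimation of polynomial errors-in-variables models. \emph{Journal of Econometrics} 50.
\item Heckman, J. J. (1979). Sample selection bias as a specification error. \emph{Econometrica} 47.
\item Heckman, J. J. (1990). Varieties of selection bias. \emph{American Economic Review} 80.
\item Heckman, J. J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73.
\item Ingster, Y. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. \emph{Mathematical Methods of Statistics} 2.
\item Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78.
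\item Kitagawa, T. (2015). A test for instrument validity. \emph{Econometrica} 83.
\item Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.
\item Mammen, E., C. Rothe and M. Schienle (2012). Nonparametric regression with nonparametrically generated covariates. \emph{Annals of Statistics} 40.
\item Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\item Song, Z. (2026). Minimax slope estimation and support recovery under weak Gaussian selection. arXiv:2610.24749.
\item Tian, K., W. Kong and G. Valiant (2017). Learning populations of parameters. \emph{Advances in Neural Information Processing Systems} 30.
\item Wu, J., M. Bonvini, E. H. Kennedy, J. E. Brand and Y. Xie (2026). On regression with estimated covariates and conditional effects given the propensity score. arXiv:2607.27685.
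\end{list}

\end{document}
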